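# What Does It Cost to Make the Numbers Not Matter?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche showed that changing one parameter of a belief network moves the log-odds of a query no further than it moves the log-odds of the parameter, and remarked that special networks may do better. We determine how much better, when one may choose among all binary networks, hidden variables allowed, that represent a given distribution. We first prove an exact lower limit on the sensitivity of any nontrivial query. We then ask how many parameters are needed if all may err by a fixed amount in log-odds (so zeros and ones stay fixed), while no query on the $n$ visible variables may move by more than $\eta$. For bounded-width networks with parameters bounded away from 0 and 1, a representation of bounded width with $O(n\log^2(n/\eta))$ parameters suffices. Our main result is that the squared logarithm is necessary. At any fixed width, $n$ independent variables of probability $p$ need $\Omega(n\log^2(n/\eta))$ parameters, for every $p$ outside a set of Hausdorff dimension zero. For rational $p$ and a large enough fixed width, the answer is instead $\Theta(n\log(n/\eta))$.

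## 1. Introduction

A belief network describes a distribution through a directed acyclic graph and a collection of conditional probabilities, its parameters (Pearl, 1988). Since parameters are seldom exact, much work has gone into measuring the effect of their errors, both experimentally (Pradhan, Henrion, Provan, Del Favero, & Huang, 1996) and analytically. The basic analytic result is due to Chan and Darwiche (2002a): if a parameter of a binary variable moves by $\epsilon$ in log-odds, then every query moves by at most $\epsilon$ in log-odds. They give a network that attains this bound, and observe that a particular topology may be more robust than the bound suggests.

The topology is partly ours to choose, because one distribution has many representations. Consider a variable $Y$ that is true with probability .5. If $Y$ is a root, a log-odds error of 1 can put its probability anywhere between .27 and .73. Now let $Y$ be the parity of ten hidden roots, each with prior .5. The distribution of $Y$ is the same, yet the same error in all ten priors leaves its probability within .00023 of .5.

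How far can this be taken? Does it work for numbers other than .5? And what is the price if we keep the width of the network bounded, so that inference stays cheap? Write $n$ for the number of visible variables, $\eta$ for the tolerated change in queries, and $L=\ln(n/\eta)$. For binary networks we prove four results:

1. An exact floor on sensitivity. If $m$ variables are not deterministic, the log-odds of any nontrivial query can be moved over a range of length at least $4\operatorname{artanh}(\tanh^m(\epsilon/2))$. Parity attains this.

2. A construction that makes any network with parameters bounded away from 0 and 1 robust. It uses $O(L^2)$ variables per original parameter and adds at most 3 to the width.

3. A lower bound for every positive distribution with at least four bits of entropy, which trades parameters against width.

4. A lower bound of $\Omega(nL^2)$ parameters at any fixed width, for $n$ independent variables of probability $p$ and all $p$ outside a set of Hausdorff dimension zero.

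The last is our main result. It shows that the construction is optimal, and that the cost of robustness depends on the arithmetic nature of the probability being represented: rational probabilities need only $O(nL)$ parameters.

Section 2 presents the floor, and Section 3 the remaining results. Section 4 compares them with earlier work and discusses the model. Section 5 concludes. The proofs are collected in Appendix A.

## 2. The Least Sensitivity of a Query

All variables take the values 0 and 1. A network has one *parameter* $\tau=Pr(X=1\mid\mathbf u)$ for each variable $X$ and each instantiation $\mathbf u$ of its parents. We call the parameter *uncertain* if $0<\tau<1$. An *$\epsilon$-perturbation* changes the log-odds $\ln(\tau/(1-\tau))$ of every uncertain parameter by at most $\epsilon$, and different parameters may change differently. Parameters equal to 0 or 1 have infinite log-odds and do not move. Throughout, we write

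$$\rho=\tanh(\epsilon/2).$$

**Theorem 2.1** *Suppose that at most $m$ variables of a network have an uncertain parameter, and that $0<Pr(y\mid\mathbf e)<1$. Let $\Delta$ be the difference between the largest and the smallest log-odds of this query over all $\epsilon$-perturbations. Then*

$$\tanh(\Delta/4)\ \ge\ \rho^m .$$

The bound does not depend on the structure, the evidence, or the values of the parameters. When there is just one uncertain parameter it gives $\Delta\ge2\epsilon$, which meets the upper bound of Chan and Darwiche.

**Example 2.1** *Let $Y$ be the parity of $m$ roots with prior $1/2$. Each perturbed prior ranges between $(1-\rho)/2$ and $(1+\rho)/2$. Biases multiply under parity, so $Pr(Y=1)$ ranges between $(1-\rho^m)/2$ and $(1+\rho^m)/2$. Hence $\Delta=4\operatorname{artanh}(\rho^m)$, and Theorem 2.1 is tight for all $m$ and $\epsilon$.*

## 3. The Cost of Robust Representations

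Let $P$ be a strictly positive distribution over a set $\mathbf V$ of $n$ *visible* variables. Let $M$ be a network that contains $\mathbf V$ and any number of hidden variables, and let $P_M$ be its marginal on $\mathbf V$. We compare distributions using the distance of Chan and Darwiche (2002b):

$$D(P',P)=\max_{\mathbf v}\ln\frac{P'(\mathbf v)}{P(\mathbf v)}-\min_{\mathbf v}\ln\frac{P'(\mathbf v)}{P(\mathbf v)} .$$

This is the largest change in the log-odds of one event given another, over all events on $\mathbf V$. We say that $M$ is *$(\epsilon,\eta)$-robust for $P$* if $D(P_{M'},P)\le\eta$ for every $\epsilon$-perturbation $M'$ of $M$.

The *width* of a network is the treewidth of its moral graph. In this section we assume $0<\epsilon\le1$, so that $\rho\le1/2$, and $0<\eta\le1/2$. We set $L=\ln(n/\eta)$.

### 3.1 Building Robust Networks

The construction replaces each parameter by a small hidden network whose uncertain parameters all equal $1/2$.

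**Theorem 3.1** *Let $P$ be given by a network over $\mathbf V$ of width $w_0$ with $N$ parameters, all in $[\lambda,1-\lambda]$ for some $\lambda>0$.*

*(a) There is an $(\epsilon,\eta)$-robust network for $P$ of width at most $w_0+3$, with $O(NL^2)$ variables and uncertain parameters.*

*(b) If all parameters are multiples of $1/Q$, there is one of width at most $\max(w_0+3,\,2\lceil\log_2Q\rceil)$, with $O(NL)$ variables and uncertain parameters.*

*The constants depend only on $\epsilon$, $\lambda$ and $Q$. If the original network has no edges, $w_0+3$ can be replaced by $2$.*

Part (a) generates $O(L)$ nearly fair bits, each as a parity of $O(L)$ roots, and compares them with the binary expansion of the desired parameter. This looks wasteful, but we will see that it cannot be improved at bounded width.

### 3.2 A Lower Bound from Entropy

Our lower bounds count only uncertain parameters. Deterministic variables are free.

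**Theorem 3.2** *Suppose that $P$ has entropy $h\ge4$ bits. If a network of width at most $w$ with $S$ uncertain parameters is $(\epsilon,\eta)$-robust for $P$, then*

$$\eta\ \ge\ \frac h2\,\rho^{\,1680(w+1)S/h}.$$

Thus, when the width and the number of parameters per bit of entropy are both bounded, errors must accumulate linearly in $h$, whatever the topology. We have not tried to optimize the constant. The next example shows that the exponent has the right form.

**Example 3.1** *Let $P$ be uniform, let $j$ divide $n$, and let $r\ge1$ be an integer. The Gilbert–Varshamov bound gives a binary linear code of dimension $j$, length $10j$ and minimum distance at least $2j$. Repeat it $r$ times, and let $G$ be the resulting $j\times10jr$ generator matrix. Generate each block of $j$ visible variables as $G\mathbf c \bmod 2$, where $\mathbf c$ consists of fresh roots with prior $1/2$. Adding one column of $G$ at a time gives width at most $w=2j$, and there are $S=10rn$ uncertain parameters.*

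*Under any $\epsilon$-perturbation, each nontrivial Fourier coefficient of a block is at most $\rho^{2jr}$ in absolute value. Each value of the block therefore has probability $2^{-j}$ up to a relative error of $2^j\rho^{2jr}\le\rho^{jr}\le1/2$. Summing over the blocks,*

$$D(P_{M'},P)\le3n\rho^{jr}=3n\,\rho^{\,wS/(20n)} .$$

### 3.3 Typical Probabilities

Let $S_{w,\epsilon}(p;n,\eta)$ be the least number of uncertain parameters in a network of width at most $w$ that is $(\epsilon,\eta)$-robust for $n$ independent variables, each true with probability $p\in(0,1)$.

**Theorem 3.3** *There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero such that the following hold for every fixed $w\ge2$ and $\epsilon$.*

*(a) If $p\notin\mathcal E$, there is a constant $c=c(p,w,\epsilon)>0$ such that $S_{w,\epsilon}(p;n,\eta)\ge c\,nL^2$ for all $n$ and $\eta$.*

*(b) If $p$ is transcendental, then $S_{w,\epsilon}(p;n,\eta)/(nL)\to\infty$ as $L\to\infty$.*

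The competing networks may use arbitrary real parameters, including $p$ itself, and may share hidden variables among the visible ones. Part (a) applies both to a single variable as $\eta\to0$, and to a fixed tolerance as $n\to\infty$.

**Corollary 3.1** *Fix $p$, $w$ and $\epsilon$.*

- *If $p\notin\mathcal E$ and $w\ge2$, then $S_{w,\epsilon}(p;n,\eta)=\Theta(nL^2)$.*
- *If $p$ is rational with denominator $Q$ and $w\ge2\lceil\log_2Q\rceil$, then $S_{w,\epsilon}(p;n,\eta)=\Theta(nL)$.*

The second logarithm arises as follows. Some region of the network holds a constant number of visible variables and $O(S/n)$ uncertain parameters. Cut it into $k\approx S/(nL)$ segments, each with a small multiple of $L$ uncertain parameters. The inequality behind Theorem 2.1 says that a segment this small cannot conceal its own errors, so the visible distribution must be almost indifferent to what the segment does. This forces $p$ to be close to a kind of critical value of a polynomial map. Bounded width allows only $2^{O(k)}$ such values, and they cannot approximate a typical $p$ to $\Omega(L)$ digits unless $k=\Omega(L)$.

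## 4. What the Bounds Say About Robustness

### 4.1 Comparison with Earlier Bounds

Later refinements of the log-odds bound treat several parameters at once (Chan & Darwiche, 2004) or exploit properties of the network at hand (Renooij & van der Gaag, 2004). They bound the sensitivity of a given network from above. Our lower bounds hold over all representations of a distribution. Buying reliability with redundancy is an idea of von Neumann (1956), whose concern was faulty gates.

The closest quantitative work we know is on stochastic switching circuits. Zhou, Loh, and Bruck (2012) synthesize probabilities from switches that each err by $\epsilon$, and show that simple series-parallel circuits over a fixed set of switches have output error $O(\epsilon)$ at any size. We ask for output error far below $\epsilon$ and find the optimal cost at bounded width.

The ingredients of our constructions are classical, including the use of parities and linear codes to remove bias (see Lacharme, 2008). Theorem 3.2 is a nonlinear counterpart of the trade-off between rate, distance and trellis size for codes (Lafourcade & Vardy, 1995).

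Arithmetic restrictions are known for *exact* simulation. Mossel and Peres (2005) show that finite automata fed with one coin of unknown bias produce only rational functions of that bias. Kopp and Wiltshire-Gordon (2012) show that a coin built from finitely many sources, whose bias is unaffected by the failure of any one source, must have algebraic bias. Theorem 3.3(b) is an approximate analogue of their result, and Theorem 3.3(a) gives the tight rate for typical biases. Its proof follows the approach of Yomdin (1983) to near-critical values, and uses Ben-Or's (1983) device of introducing one unknown per arithmetic operation.

### 4.2 The Role of the Assumptions

Some restriction on width is essential in Theorem 3.3. In Theorem 3.1(a), the $O(L)$ separate parities can be replaced by one block from Example 3.1, with $j=O(L)$ and $r=1$. Every $p$ then has a robust representation with $O(nL)$ uncertain parameters, at width $O(L)$.

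Determinism is not essential. Replace each 0 and 1 in our constructions by $\zeta$ and $1-\zeta$, and allow these parameters to be perturbed too. By uniform continuity, the network is $(\epsilon,2\eta)$-robust once $\zeta$ is small enough. At fixed width, the number of parameters is proportional to the number of variables. Hence Corollary 3.1 also holds for strictly positive networks.

Finally, a robust representation must be built from an accurate description of $P$. It protects against errors in storing or realizing parameters, by moving the digits of $P$ into the logic of the network. It cannot supply digits that were never known.

## 5. Conclusion

A good choice of representation can improve the log-odds bound exponentially in the number of nondeterministic variables, and Theorem 2.1 gives the exact limit. At fixed width, and for parameters bounded away from 0 and 1, the worst-case price of tolerance $\eta$ is a factor of $\Theta(\log^2(n/\eta))$ in size. This price is already paid by independent variables of almost every probability, while rational probabilities save one logarithm at a suitable fixed width. Our proof does not name a specific $p$ that needs the full square, and it leaves open the cost of algebraic irrationals such as $1/\sqrt2$.

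## Appendix A. Proofs

### A.1 The Floor

Define the *random perturbation* of a network as follows. Each uncertain parameter $\tau$ independently receives a sign $\sigma=\pm1$, with probability $(1+\sigma\rho(2\tau-1))/2$, and becomes

$$\tau^\sigma=\frac{\tau(1+\sigma\rho)}{1+\sigma\rho(2\tau-1)} .$$

Its odds are multiplied by $(1+\sigma\rho)/(1-\sigma\rho)=e^{\sigma\epsilon}$, and its mean is $\tau$. Probabilities are multilinear in the parameters, so averaging over any set of signs restores the corresponding parameters. We write $E_\sigma$ for the average over signs. We write $Ef$ and $E^\sigma f$ for the expectations of $f$ in the original and the perturbed network.

**Lemma A.1** *If at most $m$ variables have an uncertain parameter, then $E_\sigma|E^\sigma f|\ge\rho^mE|f|$ for every real function $f$ of the network variables.*

**Proof** For reals $a,b$, put $A=\tau a$ and $B=(1-\tau)b$. Then

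$$
\begin{aligned}
E_\sigma|\tau^\sigma a+(1-\tau^\sigma)b|&=\tfrac12\sum_{\sigma=\pm1}|A+B+\sigma\rho(A-B)|\\
&=\max(|A+B|,\rho|A-B|)\ \ge\ \rho\,(\tau|a|+(1-\tau)|b|).
\end{aligned}\tag{1}
$$

Order the variables topologically. Let $f_i(x_1,\dots,x_i)$ be the expectation of $f$ when the first $i$ variables are set to these values and the others are drawn from the perturbed network. It depends only on the signs of later variables. Put $u_i=E_\sigma|f_i|$.

Fix $\mathbf x=(x_1,\dots,x_{i-1})$, and let $\tau$ be the parameter of $X_i$ that it selects. If $\tau$ is uncertain, its sign is independent of $f_i$, so (1) gives

$$u_{i-1}(\mathbf x)\ge\rho\,\big(\tau u_i(\mathbf x,1)+(1-\tau)u_i(\mathbf x,0)\big).$$

If $\tau\in\{0,1\}$, the same holds without the factor $\rho$. Iterating over $i$ proves the claim. $\square$

**Theorem 2.1** *The range $\Delta$ satisfies $\tanh(\Delta/4)\ge\rho^m$.*

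**Proof** Let $o$ be the geometric mean of the largest and smallest perturbed odds. Let $f$ equal $1$ on the event $y,\mathbf e$, equal $-o$ on the event $\overline y,\mathbf e$, and equal $0$ elsewhere. A perturbation with query odds $O'$ has $|\ln(O'/o)|\le\Delta/2$, so

$$|E^\sigma f|=\frac{|O'-o|}{O'+o}\,E^\sigma|f|\le\tanh(\Delta/4)\,E^\sigma|f| .$$

Averaging over $\sigma$ and applying Lemma A.1 gives $\rho^mE|f|\le\tanh(\Delta/4)E|f|$, where $E|f|>0$. $\square$

### A.2 The Construction

**Theorem 3.1** *There are robust networks of the stated widths and of size $O(NL^2)$, or $O(NL)$ for multiples of $1/Q$.*

**Proof** For each parameter $\tau$ we build a separate gadget. Its output is 1 with probability within $\lambda\eta/(4n)$ of $\tau$, under every $\epsilon$-perturbation.

For (a), take $\ell$ bits, each the parity of $d$ fresh roots with prior $1/2$, computed along a chain. The output is 1 when the integer formed by these bits is less than $\lfloor2^\ell\tau\rfloor$. This comparison is a chain with one bit of state, running from the least significant digit to the most significant. The gadget is a polytree with at most two parents per variable, so its width is at most 2. By Example 2.1 its error is at most $2^{-\ell}+\ell\rho^d$. Thus $\ell,d=O(L)$ suffice.

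For (b), add $d$ roots with prior $1/2$ modulo $Q$, and output 1 when the residue is less than $Q\tau$. A step involves the old sum, the new sum and one root, so the width is at most $2\lceil\log_2Q\rceil$. For each perturbed prior $t$ and each $Q$th root of unity $\omega\ne1$, we have $|1-t+t\omega|\le\kappa$ for some $\kappa=\kappa(\epsilon,Q)<1$. By Fourier inversion the error is at most $Q\kappa^d$. Thus $d=O(L)$ suffices.

Now let $X$ have parent instantiations $\mathbf u_1,\mathbf u_2,\dots$, with gadget outputs $C_1,C_2,\dots$. Put $Z_0=0$, and let $Z_i=C_i$ if $\mathbf U=\mathbf u_i$ and $Z_i=Z_{i-1}$ otherwise. Let $X$ copy the last $Z_i$. In a tree decomposition of the original network, attach the path of bags $\mathbf U\cup\{X,Z_{i-1},Z_i,C_i\}$ to a bag containing the family of $X$. Attach each gadget at its output. This gives the stated widths. When there are no edges, $X$ can be the gadget output itself.

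Under any perturbation, the visible distribution is that of the original network with each parameter moved by at most $\lambda\eta/(4n)$. Each of the $n$ factors of $P(\mathbf v)$ then changes by a ratio between $e^{-\eta/(2n)}$ and $e^{\eta/(2n)}$. Hence $D\le\eta$. $\square$

### A.3 The Entropy Bound

Give each uncertain parameter $\tau$ of $M$ an independent *coin* that equals 1 with probability $\tau$. Each variable copies the coin, or the constant, selected by its parents. This generates the distribution of $M$ and makes every variable a function of the coins. For a set $J$ of coins, with values $\mathbf c_J$, put

$$\delta(J)=E\,\|P_M(\cdot\mid\mathbf c_J)-P_M\|_1 .$$

**Lemma A.2** *Let $M$ be $(\epsilon,\eta)$-robust for $P$, with any $\eta>0$. For disjoint sets of coins $J_1,J_2,\dots$,*

$$\sum_i\rho^{2|J_i|}\delta(J_i)^2\le2\eta .$$

**Proof** Draw the random perturbation $\sigma$, and then draw $\mathbf V$ from the perturbed marginal $P_\sigma$. Measure mutual information in nats. Since $KL\le D$ and the signs are independent,

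$$\sum_iI(\sigma_{J_i};\mathbf V)\le I(\sigma;\mathbf V)\le E_\sigma KL(P_\sigma\|P)\le\eta .$$

Given $\sigma_J$, the distribution of $\mathbf V$ is the marginal $P_{\sigma_J}$ obtained by perturbing $J$ only. By the inequalities of Pinsker and Jensen,

$$I(\sigma_J;\mathbf V)\ge\tfrac12\big(E_\sigma\|P_{\sigma_J}-P_M\|_1\big)^2 .$$

For each $\mathbf v$, apply Lemma A.1 to the edgeless network of the coins in $J$, with $f=P_M(\mathbf v\mid\mathbf c_J)-P_M(\mathbf v)$. Summing over $\mathbf v$ gives $E_\sigma\|P_{\sigma_J}-P_M\|_1\ge\rho^{|J|}\delta(J)$. $\square$

We also need a standard way of cutting up a tree.

**Lemma A.3** *Consider a tree of maximum degree at most 3, with node weights in $[0,1]$ that sum to $W$. For any $T\ge1$, it can be partitioned into at most $6W/T+1$ subtrees, each with weight at most $T$ and at most three outgoing edges.*

**Proof** Root the tree at a leaf. While the remaining weight exceeds $T$, mark a lowest node whose remaining subtree weighs more than $T$, and delete that subtree. This marks at most $W/T$ nodes, and each component of unmarked nodes weighs at most $T$.

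Close the marked set under lowest common ancestors, which at most doubles it. Each unmarked component now has at most one marked neighbor above it and one below it. Take these components and the individual marked nodes as the parts. There are at most $2W/T$ marked nodes, and at most $4W/T+1$ components. $\square$

For a network of width at most $w$, fix a tree decomposition with bags of size at most $w+1$ and maximum degree at most 3. By duplicating bags, we *house* each variable at its own node, whose bag contains the variable and its parents.

For a subtree $A$, let $\mathbf V_A$ be the visible variables housed in $A$, and let $J_A$ be the coins of all variables housed in $A$. Let $\partial A$ be the union of the separators on the edges leaving $A$. These are exactly the variables that occur in bags both inside and outside $A$. The parts in Lemma A.3 have $|\partial A|\le3(w+1)$.

**Theorem 3.2** *If $P$ has entropy $h\ge4$, then $\eta\ge(h/2)\rho^{1680(w+1)S/h}$.*

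**Proof** Let $h'$ be the entropy of $P_M$ in bits. Since $P_M\ge e^{-\eta}P$, concavity gives $h'\ge e^{-\eta}h\ge h/2\ge2$. Also $h'\le S$. It suffices to prove

$$\eta\ge h'\rho^{840(w+1)S/h'},\tag{2}$$

because the right side increases with $h'$.

We first show that

$$|\partial A|\le b\ \text{ and }\ H(\mathbf V_A)\ge b+2\quad\Longrightarrow\quad\delta(J_A)\ge2/|J_A| .\tag{3}$$

The variables $\mathbf V_A$ are determined by $\partial A$ and the coins in $J_A$. So they take at most $2^{b+|J_A|}$ values, and each setting of these coins confines them to a set $G$ of at most $2^b$ values. For any such $G$, put $\pi=P_M(\mathbf V_A\notin G)$. Then $H(\mathbf V_A)\le1+b+\pi|J_A|$, so $\pi\ge1/|J_A|$. Given that setting of the coins, the same event has probability zero. This proves (3).

Put $b=3(w+1)$ and $T=14(b+2)\le70(w+1)$.

*Case $h'<T$.* Apply (3) to the whole tree, with $0$ in place of $b$. Lemma A.2 gives $\eta\ge2\rho^{2S}/S^2\ge h'\rho^{5S}$, using $h'\le S$ and $S^3\le\rho^{-3S}$. This implies (2).

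*Case $h'\ge T$.* Order the visible variables, and give the node housing $X_i$ the weight $H(X_i\mid X_1,\dots,X_{i-1})$. All other nodes have weight zero. The weights sum to $h'$, and $H(\mathbf V_A)$ is at least the weight of $A$.

Lemma A.3 gives at most $7h'/T$ parts. Those of weight below $T/14=b+2$ carry at most $h'/2$ in total, so at least $h'/(2T)$ parts have weight at least $b+2$. At most $h'/(4T)$ parts have more than $s=4TS/h'$ coins. Hence at least $h'/(4T)$ parts satisfy the hypothesis of (3) and have at most $s$ coins. By Lemma A.2,

$$\eta\ge\frac{h'\rho^{2s}}{2Ts^2}\ge h'\rho^{3s}.$$

The last step uses $s\ge4T\ge280$, which gives $2Ts^2\le s^3\le2^s$. Finally, $3s\le840(w+1)S/h'$. $\square$

### A.4 The Squared Logarithm

Fix $w$ and $\epsilon$. Below, $C\ge2$ and $c>0$ depend only on $w$ and $\epsilon$, and may change from one occurrence to the next. Put

$$K=2^{3(w+1)},\qquad R=K(K+1)-1,\qquad v(p)=(1,p,\dots,p^K)^\top .$$

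We use two published facts about the zero set of a real polynomial of degree $r\ge2$ in $d\ge2$ variables.

- It has at most $r(2r-1)^{d-1}$ connected components (Milnor, 1964).
- A component contained in a ball of radius $B$ has geodesic diameter at most $2B\,\nu(d)\,r(4r-5)^{d-2}$, where $\nu(d)=2\Gamma(\frac12)\Gamma(\frac{d+1}2)/\Gamma(\frac d2)=O(\sqrt d)$ (D'Acunto & Kurdyka, 2006).

We need only that, for $r=4$, these bounds are $2^{O(d)}$ and $2^{O(d)}B$.

A *scheme* is a tree of maximum degree at most 3, together with a nonempty set $\mathcal T_j$ of 0/1 tables for each node $j$. A table at $j$ is indexed by $i\in\{0,\dots,K\}$, by $\beta\in\{1,\dots,K\}$, and by one index in $\{1,\dots,K\}$ for each edge at $j$. There are at most $C$ possible tables at a node. Up to renaming, there are therefore at most $C^k$ schemes with at most $k$ nodes.

A choice $a=(a_j)$ of one table per node defines a $(K+1)\times K$ matrix

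$$F(a)_{i\beta}=\sum_{\text{edge indices}}\ \prod_ja_j(i,\beta,\text{indices of the edges at }j).$$

Its entries lie in $[0,K^k]$. Let $q=(q_j)$, where $q_j$ is a distribution on $\mathcal T_j$. For a set $I$ of nodes, let $F(a_I,q)$ be the average of $F$ when the tables $a_I$ at $I$ are fixed and the others are drawn independently from the $q_j$. We write $F(q)$ when $I$ is empty. For $g\in[0,1]^K$ and $p\in[0,1]$, define

$$\Psi(q,g,p)=\sum_{|I|\le R}\ \sum_{a_I\in\prod_{j\in I}\mathcal T_j}\big\|F(a_I,q)\,g-v(p)\big\|_2^2 .$$

Let $\Pi(k,\gamma)$ be the set of $p$ such that $\Psi(q,g,p)\le\gamma^2$ for some $q$ and $g$, in some scheme with at most $k$ nodes. We show that this set is small, and then that it contains every $p$ with a small robust network.

**Lemma A.4** *For $0<\gamma\le1$, the set $\Pi(k,\gamma)$ is covered by $C^k$ intervals of length at most $C^k\gamma^{1/(R+1)}$.*

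**Proof** It suffices to treat one scheme. Let $Z$ be the set of triples $(q,g,p)$ with $\Psi\le\gamma^2$, and put $t=\gamma^{1/(R+1)}$.

*Step 1: $\Psi$ can be computed with $O(k)$ operations.* With a formal variable $z$, the value $\Psi$ is the sum of the coefficients of $z^0,\dots,z^R$ in

$$\sum_{a,a'}\big\langle F(a)g-v(p),\,F(a')g-v(p)\big\rangle\prod_j\big(q_j(a_j)q_j(a'_j)+z\,[a_j=a'_j]\big).$$

Expanding the inner product gives a constant number of terms. Each is a signed monomial in $g$ and $p$, multiplied by at most one entry of $F(a)$ and at most one entry of $F(a')$. For each term, the sum over $a$, $a'$ and the edge indices is a sum of products on the tree, with factors of constant size. Eliminate the nodes starting from the leaves, and discard powers of $z$ above $R$. This takes $O(k)$ arithmetic operations, and all intermediate values have magnitude at most $C^k$.

*Step 2: $Z$ consists of few pieces of small geodesic diameter.* Introduce one unknown for the result of each operation. Replace each of the $O(k)$ inequalities $f\ge0$ defining $Z$ by an equation $f=y^2$, with a new unknown $y$. We obtain equations of degree at most 2 in $O(k)$ unknowns. The sum of their squares is a polynomial of degree 4. Its zero set projects onto $Z$ and lies in a ball of radius $C^k$.

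By the two facts above, $Z$ is a union of at most $C^k$ pieces, such that any two points of a piece are joined by a path in $Z$ of length at most $C^k$.

*Step 3: nearby $q$ are interchangeable.* Let $(q,g,p)\in Z$, and let $q^*$ be a tuple of distributions on the $\mathcal T_j$ that is within $t$ of $q$ in every coordinate. By multilinearity, and because each $q^*_j-q_j$ sums to zero,

$$F(q^*)g-v(p)=\sum_I\sum_{a_I}\Big(\prod_{j\in I}(q^*_j-q_j)(a_j)\Big)\big(F(a_I,q)g-v(p)\big).$$

There are at most $C^k$ terms. Those with $|I|\le R$ have norm at most $\gamma$. The others have norm at most $C^kt^{R+1}=C^k\gamma$. Hence

$$\|F(q^*)g-v(p)\|_2\le C^k\gamma.\tag{4}$$

*Step 4: $p$ moves slowly along paths.* Take a path in $Z$ of length at most $t$, along which $p$ covers an interval of length $\ell$. Choose $K+1$ points on it whose values $p_0,\dots,p_K$ are spaced $\ell/K$ apart. Let $g_0,\dots,g_K$ be their $g$-coordinates, and let $q^*$ be the $q$-coordinate of the first.

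By (4), the Vandermonde matrix $[v(p_0)\cdots v(p_K)]$ is within $C^k\gamma$ of $F(q^*)[g_0\cdots g_K]$ in operator norm. The latter matrix has rank at most $K$. So the smallest singular value of the Vandermonde matrix is at most $C^k\gamma$, and the others are at most $K+1$. Taking its determinant,

$$(\ell/K)^{(R+1)/2}\le\prod_{i<i'}|p_i-p_{i'}|\le C^k\gamma=C^kt^{R+1}.$$

Thus $\ell\le C^kt^2$. A path from Step 2 splits into at most $C^k/t$ paths of length at most $t$. Therefore $p$ varies by at most $C^kt$ on each piece of $Z$. $\square$

**Lemma A.5** *There is a constant $L_0=L_0(w,\epsilon)$ with the following property. Suppose that a network $M$ of width at most $w$ with $S$ uncertain parameters is $(\epsilon,\eta)$-robust for $n$ independent variables of probability $p$, and that $L\ge L_0$. Then $p\in\Pi(k,C^ke^{-cL})$ for some $k\le1+CS/(nL)$.*

**Proof** Put $T=14K$. Taking $T$ disjoint copies of $M$ multiplies $n$, $S$ and $\eta$ by $T$, and preserves $L$ and $S/n$. The argument below does not use $\eta\le1/2$, so we may assume $n\ge T$.

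*Step 1: choosing a region.* Give weight 1 to the nodes housing visible variables, and weight 0 to the rest. Lemma A.3 gives at most $7n/T$ parts. As in the proof of Theorem 3.2, at least $n/(2T)$ of them house at least $K$ visible variables. For each such part $A$, put

$$\Lambda_A=\max_{J\subseteq J_A}\rho^{2|J|}\delta(J)^2,$$

and let $\kappa_A$ be the KL divergence between the marginals of $P_M$ and $P$ on $\mathbf V_A$.

We have $\sum|J_A|\le S$, and $\sum\Lambda_A\le2\eta$ by Lemma A.2. Since $P$ is a product distribution, $\sum\kappa_A\le KL(P_M\|P)\le\eta$. Hence one of these parts satisfies

$$\frac{|J_A|}S+\frac{\Lambda_A}{2\eta}+\frac{\kappa_A}\eta\le\frac{6T}n .$$

Fix this $A$. Then $|J_A|\le CS/n$, and

$$\delta(J)\le C\rho^{-|J|}e^{-L/2}\quad\text{for all }J\subseteq J_A.\tag{5}$$

Choose distinct $X_1,\dots,X_K\in\mathbf V_A$. Let $E_i$ be the event $X_1=\dots=X_i=1$, with $E_0$ the sure event. By Pinsker's inequality,

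$$|P_M(E_i)-p^i|\le Ce^{-L/2}.\tag{6}$$

*Step 2: cutting the region into segments.* Put $s=L/(4R\ln(1/\rho))$. A variable has at most $2^w$ coins. Weight each node of $A$ by its number of coins divided by $2^w$. Apply Lemma A.3 to the tree $A$ with threshold $s/2^w$, which is at least 1 for large $L_0$.

We get $k\le1+CS/(nL)$ segments, each with at most $s$ coins. Contracting the segments gives a tree of maximum degree at most 3. If $J$ consists of the coins of at most $R$ segments, then (5) gives

$$\delta(J)\le Ce^{-L/4}.\tag{7}$$

*Step 3: turning segments into tables.* Let $\beta$ encode an instantiation of $\partial A$. Let the index of each edge between segments encode an instantiation of its separator. Entries at unused indices are zero.

Fix the coins of segment $j$, so that each variable housed there is a function of its parents. Define an entry of the table $a_j$ as the number of instantiations of the variables in the bags of the segment that

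- agree with $\beta$ and with the indices of the incident edges;
- give each variable housed in the segment the value dictated by its parents; and
- give the value 1 to those of $X_1,\dots,X_i$ that are housed in the segment.

Each variable in these bags is either housed in the segment or fixed by an index. By acyclicity, every entry is 0 or 1.

Let $g_\beta$ be the product of the conditional probability tables housed outside $A$, summed over the instantiations of the variables in bags outside $A$ that agree with $\beta$. Every variable summed over has its own table in this product, so $g_\beta\in[0,1]$. The running intersection property gives

$$P_M(E_i\mid\mathbf c_{J_A})=(F(a)g)_i .$$

The tables $a_j$ depend on disjoint sets of coins, so they are independent. Let $q^0_j$ be the distribution of $a_j$. Then $P_M(E_i\mid a_I)=(F(a_I,q^0)g)_i$. Since $a_I$ is a function of the coins of the segments in $I$, inequalities (6) and (7) give, for $|I|\le R$,

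$$\sum_{a_I}\Big(\prod_{j\in I}q^0_j(a_j)\Big)\big\|F(a_I,q^0)g-v(p)\big\|_2\le Ce^{-L/4}.\tag{8}$$

*Step 4: discarding rare tables.* Put $\xi=e^{-L/(4(R+1))}$ and $\mathcal T_j=\{a:q^0_j(a)\ge\xi\}$. There are only a constant number of possible tables, so $\mathcal T_j$ is nonempty for large $L_0$. Conditioning $q^0_j$ on $\mathcal T_j$ gives a distribution $q_j$ with $\|q_j-q^0_j\|_1\le C\xi$.

For $|I|\le R$ and $a_I\in\prod_{j\in I}\mathcal T_j$, inequality (8) gives

$$\|F(a_I,q^0)g-v(p)\|_2\le Ce^{-L/4}\xi^{-R}=C\xi .$$

Replacing $q^0$ by $q$ changes this vector by at most $C^k\xi$. Since $\Psi$ has at most $C^k$ terms, we conclude that $\Psi(q,g,p)\le(C^k\xi)^2$. $\square$

**Theorem 3.3** *At fixed width, (a) every $p$ outside a set of Hausdorff dimension zero needs $\Omega(nL^2)$ uncertain parameters, and (b) every transcendental $p$ needs $\omega(nL)$.*

**Proof** (a) For $\alpha>0$, let $\mathcal E_\alpha$ be the set of $p$ such that $S_{w,\epsilon}(p;n,\eta)\le\alpha nL^2$ for pairs $(n,\eta)$ with arbitrarily large $L$. The set $\Pi(k,\gamma)$ grows with both arguments. So by Lemma A.5, with $\ell=\lfloor L\rfloor$, each $p\in\mathcal E_\alpha$ belongs to

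$$\Pi(k_\ell,\,C^{k_\ell}e^{-c\ell}),\qquad k_\ell=\lfloor1+C\alpha\ell\rfloor,$$

for infinitely many integers $\ell$.

For small $\alpha$ and large $\ell$, Lemma A.4 covers this set by $Ce^{C\alpha\ell}$ intervals of length at most $e^{-c\ell}$, with $C$ and $c$ independent of $\alpha$. The series $\sum_\ell e^{C\alpha\ell}e^{-cu\ell}$ converges for $u>C\alpha/c$. Hence $\mathcal E_\alpha$ has Hausdorff dimension at most $C\alpha/c$, and $\bigcap_{\alpha>0}\mathcal E_\alpha$ has dimension zero.

Let $\mathcal E$ be the union of these intersections over all integers $w\ge2$ and all $\epsilon\in\{1,\frac12,\frac13,\dots\}$. This is a countable union, so it has dimension zero. Since $S_{w,\epsilon}$ is nondecreasing in $\epsilon$, these values of $\epsilon$ cover all others.

If $p\notin\mathcal E$, there are $\alpha>0$ and $L_1$ such that $S_{w,\epsilon}(p;n,\eta)>\alpha nL^2$ whenever $L\ge L_1$. For $L<L_1$, note that all $2^n$ visible instantiations have positive probability and are determined by the coins. Hence $S_{w,\epsilon}(p;n,\eta)\ge n\ge nL^2/L_1^2$.

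(b) Suppose that $S_{w,\epsilon}(p;n,\eta)/(nL)$ stays bounded along a sequence with $L\to\infty$. By Lemma A.5, there is a fixed $k$ such that $p\in\Pi(k,\gamma)$ for every $\gamma>0$. There are finitely many schemes, and $\Psi$ is continuous on a compact domain, so $p\in\Pi(k,0)$.

By Lemma A.4, the set $\Pi(k,0)$ is covered by $C^k$ arbitrarily short intervals, and is therefore finite. It is also a finite union of projections of sets defined by polynomial equations and inequalities with integer coefficients. By the Tarski–Seidenberg theorem, it is defined by sign conditions on finitely many integer polynomials in $p$. A finite set of this kind consists of algebraic numbers, so $p$ is algebraic. $\square$

**Corollary 3.1** *At the stated widths, the cost is $\Theta(nL^2)$ for $p\notin\mathcal E$ and $\Theta(nL)$ for rational $p$.*

**Proof** The upper bounds are Theorem 3.1, and the first lower bound is Theorem 3.3(a). For the second lower bound, the entropy $h$ is a positive constant times $n$. If $h\ge4$, Theorem 3.2 gives $S=\Omega(h\ln(h/(2\eta)))=\Omega(nL)$. Otherwise $n$ is bounded. The query $Pr(X_1=1)$ has $\Delta\le2\eta$, so Theorem 2.1 gives $\rho^S\le\eta/2$, and again $S=\Omega(nL)$. $\square$
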